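# Cut Today, Come What May: A Logarithmic Approximation for Demand-Robust Multi-Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

In the demand-robust multi-cut problem, edges of an undirected $n$-vertex graph are bought in two stages. Between the stages, one of $m$ explicitly listed scenarios is revealed. It names at most $r$ pairs to be separated, and it inflates all edge costs by a common factor between $1$ and $\sigma$. Dhamdhere, Goyal, Ravi and Singh approximated the worst-case cost within $O(\log rm\,\log\log rm)$. We give a randomized $O(\log(2r\min\{m,\sigma,n\}))$-approximation, which runs in expected polynomial time with unit-cost real arithmetic. This removes the $\log\log$ factor, and it also gives a guarantee independent of the number of scenarios. As a function of $r$, $m$ and $\sigma$, the ratio matches the integrality gap of the natural LP up to a constant factor. The same rounding gives an $O(\log(2r\min\{m,\sigma\}))$-approximation for the two-stage stochastic version.

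## 1 Introduction

Demand-robust optimization was introduced by Dhamdhere, Goyal, Ravi and Singh [6] as a worst-case counterpart of two-stage stochastic programming. A planner buys part of a solution today and completes it tomorrow at inflated prices, after an adversary has chosen the demands. They gave an $O(\log m)$-approximation for rooted min-cut and an $O(\log rm\log\log rm)$-approximation for multi-cut.

The first bound has since been lowered to $2$ by Golovin et al. [11]. To our knowledge, the second has remained the best for general graphs. It exceeds by a $\log\log$ factor what Garg et al. [10] obtain for an ordinary multi-cut instance with $rm$ pairs.

### 1.1 The price of recursion

The LP for robust multi-cut defines a different metric for each scenario. A region cut out in the first stage for one scenario may have to be cut again for another. The algorithm of [6] therefore recurses inside its regions, and controls the repeated charges by the method of Seymour [20] and Even et al. [9]. This is the source of the $\log\log$ factor.

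We also refine a partition repeatedly, but we keep it fractional and round it only at the end. In a suitable measure, the costs of successive fractional refinements add in squares, while their progress adds linearly. The difficulty is that a vertex spread over many clusters may be badly served by the one it is rounded to. We therefore interleave the refinements with a *sharpening* step that limits this spread.

### 1.2 Relation to Other Work

Räcke's distribution over trees [18] preserves the cost of each fixed scenario within $O(\log n)$ in expectation. This suits the stochastic objective, but it does not bound a maximum over scenarios. Gupta et al. [12] give an $O(\log^2 n/\log\log n)$-approximation in a different model, where every set of pairs of a given size is a scenario.

Similar losses arise in flow-expander decomposition [2], where Anand [1] obtains overhead $O(\log n\log\log n)$. Hajiaghayi [13] uses relative entropy and a sum-of-squares argument to construct a tree cut sparsifier of quality $O(\log n\sqrt{\log\log n})$ in polynomial time. He also shows that quality $O(\log n)$ exists. These guarantees concern cuts of the whole graph, whereas a recourse solution is a cut in what the first stage leaves behind.

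Several of our ingredients are borrowed.

- Composition in squares is the phenomenon behind advanced composition in differential privacy [7]. Repeated soft conditioning is in the spirit of stochastic localization [8].
- Our basic refinements are fractional versions of exponential-shift clustering [16], with the Blahut–Arimoto update [3] for the prior.
- Sharpening softens rounding by exponential clocks [4, 14], in the Poisson form of [15].
- The greedy collection of badly served vertices resembles expander trimming [19].
- The recourse stage uses the ball carving of [5].

### 1.3 Model and Notation

We are given a simple undirected graph $G=(V,E)$ on $n$ vertices with costs $c_e\ge0$, and an explicit list of $m$ scenarios. Scenario $k$ has a set $S_k$ of at most $r$ terminal pairs and an inflation factor $\sigma_k\ge1$. Let $\sigma=\max_k\sigma_k$. A solution consists of edge sets $E_0,E_1,\dots,E_m$ such that removing $E_0\cup E_k$ separates every pair of $S_k$. Its cost is $\max_k\,(c(E_0)+\sigma_kc(E_k))$.

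For edge lengths $\ell\ge0$, the *$\ell$-volume* of an edge set is the sum of $c_e\ell_e$ over the set, and $c\cdot\ell$ is the volume of $E$. We write $d_\ell$ for the shortest-path distance **truncated at 1**, and $B_\ell(v,R)$ for its closed balls.

Running times count operations on real numbers at unit cost. These include $\exp$, $\ln$ and drawing a uniform random number. Randomness affects the running time, but the cost guarantees always hold.

### 1.4 Results

Figure 1 summarizes the results. Both approximation ratios come from one rounding theorem (Theorem 5.3), which bounds the cost of the first stage and of every scenario simultaneously. The hidden constants are absolute but very large.

| Problem | Ratio in [6] | This paper |
|---|---|---|
| Robust multi-cut | $O(\log rm\log\log rm)$ | $O(\log(2r\min\{m,\sigma,n\}))$ |
| Stochastic multi-cut | $O(\log rm\log\log rm)$ | $O(\log(2r\min\{m,\sigma\}))$ |

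**Figure 1.** Results for undirected graphs with explicit scenarios and proportional inflation. The LP for the robust problem has integrality gap $\Omega(\log(r\min\{m,\sigma\}))$.

### 1.5 Contributions

In Section 2, we recall the LP and divide the rounding into phases. In Section 3, we develop fractional partitions and the sharpening step. In Section 4, we construct a cheap chain of fractional partitions and prove a structural lemma about it. In Section 5, we round the chain, build the recourse solutions and derive the results in Figure 1.

## 2 Robust Multi-cut

**Linear Program Formulation.** We use the relaxation of [6], writing $x$ for the first-stage variables and $y^k$ for those of scenario $k$.

$$
\begin{aligned}
\min\ & z\\
z&\ge c\cdot x+\sigma_k\,c\cdot y^k &&\forall k\\
(x+y^k)(P)&\ge1 &&\forall k,\ \forall\text{ paths }P\text{ joining a pair of }S_k\\
x,\,y^k&\ge0
\end{aligned}
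$$

It can be solved in polynomial time. Let $\mathrm{LP}_{\rm opt}$ denote its value.

**Normal Form.** Given a fractional solution, replace every edge $e$ with $x_e>0$ by two edges in series, each of cost $c_e$. One carries $x_e$ and the other carries all the $y^k_e$. Distances between original vertices and total volumes are unchanged, and buying either half stands for buying $e$. Now every edge is an *$x$-edge* ($x_e>0$ and all $y^k_e=0$) or a *$y$-edge* ($x_e=0$).

### 2.1 Ball Carving

**Lemma 2.1 ([5]).** *Let $\ell$ be edge lengths, $S\subseteq V$, $\emptyset\ne Z\subseteq V$ and $R>0$. In expected polynomial time we can find disjoint subsets of $S$, called pieces, with the following properties. Each piece lies in a ball $B_\ell(z,2R)$ with $z\in Z$. The pieces cover every $v\in S$ with $d_\ell(v,Z)\le R$. The edges of $G[S]$ leaving a piece cost at most*

$$\frac2R\,(1+\ln|Z|)\sum_e c_e\ell_e .$$

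*The sum is over edges of $G[S]$ with an end within distance $2R$ of $Z$. If $|Z|=1$, it may be further restricted to edges with an end farther than $R$ from $Z$.*

**Proof:** Choose a uniform radius in $[R,2R]$ and a random order of $Z$. Assign each vertex of $S$ to the first center whose ball contains it, if there is one. Edges excluded from the sum never leave a piece.

For any other edge $e$, rank the centers by their distance to its nearer end. If $e$ leaves a piece, then the first ball to contain an end of $e$ contains exactly one. For this to be the ball of the center of rank $i$, the radius must lie in an interval of length at most $\ell_e$, and this center must precede the $i-1$ closer ones. This has probability at most $\ell_e/(iR)$. Sum over $i$, and repeat the experiment until the stated bound holds. ∎

In particular, suppose that some pairs, with $K$ terminals in total, are each at $d_\ell$-distance $1$. Taking $S=V$, $Z$ the terminals and $R=1/5$ separates them at cost $O(\log K)\,c\cdot\ell$, as in [10]. We call this *ordinary rounding*.

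### 2.2 Phases

Fix an integer $N\ge\max\{2,r\}$. Our rounding works in phases. A phase receives a graph and a feasible fractional solution in normal form with $X:=c\cdot x>0$, together with a number $\omega\in(0,1]$. It cuts off a set $D$ of *deferred* vertices and takes care of all pairs not contained in $D$. The next phase works on $G[D]$.

From here through Section 5.2 we describe a single phase. Define scaled costs by $\hat c_e=c_e/X$ on $x$-edges and $\hat c_e=\omega c_e/X$ on $y$-edges. Then

$$\hat c\cdot x=1,\qquad \hat c\cdot y^k=\frac{\omega}{X}\,c\cdot y^k,\qquad c_e\le\frac X\omega\,\hat c_e. \tag{2.1}$$

The weights $w(v)=\frac12\sum_{e\ni v}\hat c_ex_e$ form a probability distribution on $V$.

## 3 Fractional Partitions

A *fractional partition* $f$ has a finite set of labels $\tau$ and functions $f_\tau:V\to[0,1]$ with $\sum_\tau f_\tau(v)=1$ for all $v$. For an edge $e=uv$, put $f_\tau(e)=\min\{f_\tau(u),f_\tau(v)\}$.

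Draw $v$ from $w$, and then a label $\tau$ with probability $f_\tau(v)$. Let $I(f)$ be the mutual information between $v$ and $\tau$, in nats. Let $q_\tau$ be the law of $v$ given $\tau$, chosen arbitrarily if $\tau$ has probability zero. The *multiplicity* of $f$ is

$$M(f)=\sum_v w(v)\,|\{\tau:f_\tau(v)>0\}|.$$

We use the following standard facts [17]. Mutual information obeys the chain rule. The quantity $I(f)$ is convex in $f$ and is at most the logarithm of the number of labels. For distributions $p,p_0$ and a function $F$,

$$\mathbb E_p F-\mathrm{KL}(p\|p_0)\le\ln\mathbb E_{p_0}\exp F,\quad\text{with equality if }p\propto p_0\exp F. \tag{3.1}$$

Finally, Pinsker's inequality states that $p(\mathcal A)\le p_0(\mathcal A)+\sqrt{\mathrm{KL}(p\|p_0)/2}$ for every event $\mathcal A$.

### 3.1 Refinements and Their Costs

A *refinement* $\mu$ of $f$ gives each label $\tau$ its own nonempty finite set of children and, for each vertex $v$, a distribution $\mu^\tau_v$ on them. The fractional partition $f\mu$ has the children as labels, with $(f\mu)_z(v)=f_\tau(v)\mu^\tau_v(z)$. If $\mu'$ refines $f\mu$, then the composition $\mu\mu'$ is a refinement of $f$.

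Let $H^2(p,p')=\sum_z(\sqrt{p(z)}-\sqrt{p'(z)})^2$. By Cauchy–Schwarz, $\|p-p'\|_1\le2H(p,p')$. We define the *gain*, *quadratic cost*, *edge variation* and *linear cost* of $\mu$ by

$$
\begin{aligned}
\Gamma(\mu)&=I(f\mu)-I(f)=I(v;z\mid\tau)\ \ge0,\\
Q(\mu)&=\sum_{x\text{-edges }e=uv}\frac{\hat c_e}{x_e}\sum_\tau\sqrt{f_\tau(u)f_\tau(v)}\;H^2(\mu^\tau_u,\mu^\tau_v),\\
\Delta_e(\mu)&=\sum_\tau f_\tau(e)\,\|\mu^\tau_u-\mu^\tau_v\|_1\qquad(e=uv),\\
L(\mu)&=\sum_{y\text{-edges }e}\hat c_e\,\Delta_e(\mu).
\end{aligned}
$$

**Lemma 3.1.** *Under composition, $\Gamma$ and $Q$ are additive, and $\Delta_e$ and $L$ are subadditive. Moreover,*

$$\sum_{e\in E}\hat c_e\Delta_e(\mu)\le2\sqrt{Q(\mu)}+L(\mu).$$

**Proof:** The gains telescope. Fix $\tau$ and omit it from the notation. The identity $H^2(p,p')=2-2\sum_z\sqrt{p(z)p'(z)}$ gives

$$H^2((\mu\mu')_u,(\mu\mu')_v)=H^2(\mu_u,\mu_v)+\sum_z\sqrt{\mu_u(z)\mu_v(z)}\,H^2(\mu'^z_u,\mu'^z_v).$$

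Hence $Q$ is additive. The triangle inequality gives

$$\|(\mu\mu')_u-(\mu\mu')_v\|_1\le\|\mu_u-\mu_v\|_1+\sum_z\min\{\mu_u(z),\mu_v(z)\}\,\|\mu'^z_u-\mu'^z_v\|_1 .$$

Since $f_\tau(e)\min\{\mu_u(z),\mu_v(z)\}\le(f\mu)_z(e)$, subadditivity follows.

Finally, $\sum_\tau f_\tau(e)\le1$ implies

$$\Delta_e(\mu)\le2\Big(\sum_\tau\sqrt{f_\tau(u)f_\tau(v)}\,H^2(\mu^\tau_u,\mu^\tau_v)\Big)^{1/2}.$$

Multiply by $\hat c_e$ and sum over the $x$-edges, using Cauchy–Schwarz and $\hat c\cdot x=1$. ∎

### 3.2 Sharpening

The next lemma replaces a distribution by one that is usually a point mass. It is important that $H^2$ grows by a factor $O(s)$ rather than $O(s^2)$.

**Lemma 3.2.** *Let $s\ge2$ and let $Z$ be a finite set. There is an efficiently samplable random map $p\mapsto\tilde p$ on the distributions over $Z$ such that, for all $p$ and $p'$,*

$$\mathbb E\,\tilde p=p,\qquad \mathbb E\,|\mathrm{supp}\,\tilde p|\le1+2/s,$$

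$$\mathbb E\,H^2(\tilde p,\tilde p')\le32s\,H^2(p,p'),\qquad \mathbb E\,\|\tilde p-\tilde p'\|_1\le8\|p-p'\|_1 .$$

**Proof:** For each $z\in Z$, take an independent unit-rate Poisson process on $(0,\infty)$ whose points are marked $z$. Let point $i$ have position $t_i$ and mark $z_i$. For a nonzero vector $p\ge0$, give point $i$ the *time* $T_i=t_i/p(z_i)$, and let $*$ be the earliest point. Put

$$a_i=\max\{0,\ 1-s(1-T_*/T_i)\},\qquad \tilde p(z)=\sum_{i:z_i=z}a_i^2\Big/\sum_ia_i^2 .$$

Scaling $p$ does not change $a$. Call $i$ *active* if $a_i>0$, that is, if $T_i<T_*\,s/(s-1)$. The position of an active point is less than twice the first position with the same mark. So it suffices to generate $2|Z|$ points in expectation.

If $p$ is a distribution, the finite times form a unit-rate Poisson process. The marks are independent samples from $p$, independent of the times. Since $a$ depends only on the times, $\mathbb E\tilde p=p$. The expected number of active points other than $*$ is $\mathbb E\,T_*/(s-1)=1/(s-1)\le2/s$. This bounds the support.

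Let $a'$ be the vector obtained from $p'$. Both $a$ and $a'$ have Euclidean norm at least $1$, so normalizing them does not increase their distance. Grouping coordinates does not increase $H$. Hence

$$H(\tilde p,\tilde p')\le\|a-a'\|_2,\qquad \|\tilde p-\tilde p'\|_1\le2\|a-a'\|_1. \tag{3.2}$$

Join $p$ to $p'$ by one of the two paths $p_\eta$, $0\le\eta\le1$, specified below. On the support of $p_\eta$, let $\xi(z)=\frac{d}{d\eta}\ln p_\eta(z)$. Each $a_i$ is Lipschitz in $\eta$. For fixed $\eta\in(0,1)$, almost surely its derivative is $s(T_*/T_i)(\xi(z_i)-\xi(z_*))$ if $i$ is active, and $0$ otherwise. Thus for $d\in\{1,2\}$,

$$\mathbb E\sum_i\Big|\frac{da_i}{d\eta}\Big|^d\le\frac{s^d}{s-1}\,\mathbb E|\xi(z)-\xi(z')|^d\le4s^{d-1}\,\mathbb E|\xi(z)|^d, \tag{3.3}$$

where $z$ and $z'$ are drawn independently in proportion to $p_\eta$.

For $d=1$, take $p_\eta=(1-\eta)p+\eta p'$. Then $\mathbb E|\xi(z)|=\|p-p'\|_1$, and integrating (3.3) gives $\mathbb E\|a-a'\|_1\le4\|p-p'\|_1$.

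For $d=2$, take $\sqrt{p_\eta}=(1-\eta)\sqrt p+\eta\sqrt{p'}$. This vector $p_\eta$ has total mass at least $1/2$, so $\mathbb E\,\xi(z)^2\le8H^2(p,p')$. Integrating (3.3) and using Jensen's inequality gives $\mathbb E\|a-a'\|_2^2\le32sH^2(p,p')$. Now apply (3.2). ∎

**Lemma 3.3.** *Let $s\ge2$. Let $\mu$ refine $f$ with gain $\Gamma>0$, and let $f\mu$ have $K$ labels. With at most $4\ln K/\Gamma$ trials in expectation, we can find a refinement $\tilde\mu$ of $f$ with the same children and gain $\tilde\Gamma\ge\Gamma/4$, such that*

$$Q(\tilde\mu)\le192s\,Q(\mu)\frac{\tilde\Gamma}{\Gamma},\qquad L(\tilde\mu)\le48\,L(\mu)\frac{\tilde\Gamma}{\Gamma},\qquad M(f\tilde\mu)\le M(f)\exp\Big(\frac{12\tilde\Gamma}{s\Gamma}\Big).$$

**Proof:** For each $\tau$, sample one map from Lemma 3.2 and apply it to all the $\mu^\tau_v$. By convexity, $\mathbb E\tilde\Gamma\ge\Gamma$. The variables

$$R_1=\frac{Q(\tilde\mu)}{32sQ(\mu)},\qquad R_2=\frac{L(\tilde\mu)}{8L(\mu)},\qquad R_3=\frac s2\Big(\frac{M(f\tilde\mu)}{M(f)}-1\Big)$$

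are nonnegative and have mean at most $1$, where $0/0$ is read as $0$. Hence $\Psi=\tilde\Gamma-\frac\Gamma6(R_1+R_2+R_3)$ has mean at least $\Gamma/2$. Since $\Psi\le\ln K$, we have $\Psi\ge\Gamma/4$ with probability at least $\Gamma/(4\ln K)$. In that event $\tilde\Gamma\ge\Gamma/4$ and each $R_i\le6\tilde\Gamma/\Gamma$. ∎

## 4 A Special Fractional First Stage

Fix the absolute constants

$$\rho=\tfrac1{10},\quad\delta=10^{-6},\quad\kappa=480,\quad b=2\exp(24\cdot768),\quad\gamma=\lceil2\kappa b\rceil,\quad s=\gamma/768 .$$

Let $J\ge2$ be the least integer with $\delta\gamma^{J-1}>\ln(5N^3\gamma^{2J})$. For $0\le j\le J$, put

$$\lambda_j=\gamma^{J-j},\qquad g_j=\delta\,2^{-j}\lambda_j/\gamma .$$

Then

$$\lambda_0=O(\log N),\qquad g_{j-1}=2\gamma g_j,\qquad g_0=\delta\lambda_1>\ln(5N^3\gamma^{2J}). \tag{4.1}$$

Also let $\theta_j=\exp(-\lambda_j)$ for $1\le j<J$, and $\theta_J=1/2$.

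### 4.1 Algorithm

We maintain a *chain* $f^0,\dots,f^J$, where $f^0$ has a single label and $f^j=f^{j-1}\nu_j$. Each $\nu_j$ is a composition of refinements, called the *blocks of level $j$*. If there are no such blocks, $\nu_j$ is the identity. Write $f=f^J$. For a label $\tau$ of $f$, let $\tau_j$ be its ancestor in $f^j$.

The following three steps compute *test refinements* $\mu_1,\dots,\mu_J$ of $f$.

**Collecting scenarios.** Let $1\le j\le J$ and let $\alpha$ be a label of $f^j$. Call $v$ *$\ell$-settled in $\alpha$* if $q_\alpha(B_\ell(v,\rho))>\theta_j$. Let $U_{\alpha,k}$ be the set of vertices that are not $(x+y^k)$-settled in $\alpha$. Start with $U_\alpha=\emptyset$ and $y_\alpha=0$. While some scenario $k$ satisfies

$$\sum_{v\in U_{\alpha,k}\setminus U_\alpha}w(v)f^j_\alpha(v)>\kappa^j\sum_e\hat c_e\,y^k_e\,f^j_\alpha(e),$$

add $U_{\alpha,k}$ to $U_\alpha$ and add $y^k$ to $y_\alpha$.

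Each scenario is added at most once. Increasing lengths shrinks balls, so no vertex of $U_\alpha$ is $(x+y_\alpha)$-settled in $\alpha$. Summing the stopping condition over the labels of $f^j$ gives

$$\sum_\alpha\ \sum_{v\in U_{\alpha,k}\setminus U_\alpha}w(v)f^j_\alpha(v)\le\kappa^j\,\hat c\cdot y^k\qquad\text{for every }k. \tag{4.2}$$

Each addition is paid for by new weight, so $\sum_\alpha\sum_e\hat c_e\,y_\alpha(e)f^j_\alpha(e)\le\kappa^{-j}$.

For a label $\tau$ of $f$, let $\ell^\tau_j=x+\sum_{i\ge j}y_{\tau_i}$, and let $d^\tau_j$ be the corresponding distance. These lengths are nonincreasing in $j$ and equal $x_e$ on $x$-edges. The values $f_\tau(e)$ over the descendants $\tau$ of a label $\alpha$ of $f^i$ sum to at most $f^i_\alpha(e)$. Therefore

$$\sum_\tau\ \sum_{y\text{-edges }e}\hat c_e\,\ell^\tau_j(e)f_\tau(e)\le2\kappa^{-j}. \tag{4.3}$$

**Choosing centers.** Define a measure on vertices by $\mathrm{vol}_\tau(v)=\sum_{e\ni v}\hat c_e\,\ell^\tau_1(e)f_\tau(e)$. By (2.1) and (4.3), its total over all $\tau$ and $v$ is at most $4$. Call $v$ *heavy for $\tau$* if $\mathrm{vol}_\tau(B_{\ell^\tau_1}(v,\delta))\ge N^{-3}$.

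Let $Z_\tau$ be a maximal set of heavy vertices at pairwise $d^\tau_1$-distance greater than $2\delta$. Their balls of radius $\delta$ are disjoint, so $\sum_\tau|Z_\tau|\le4N^3$. Every heavy vertex is within distance $2\delta$ of $Z_\tau$.

**Defining the tests.** If $Z_\tau=\emptyset$, each $\mu_j$ gives $\tau$ a single child. Otherwise the children of $\tau$ are copies of the centers in $Z_\tau$. Let $p^\tau_1$ be uniform on $Z_\tau$, and for $j=1,\dots,J$ put

$$\mu^\tau_{j,v}(z)\ \propto\ p^\tau_j(z)\exp(-\lambda_jd^\tau_j(v,z)),\qquad p^\tau_{j+1}=\sum_vq_\tau(v)\,\mu^\tau_{j,v}.$$

> **Algorithm Build-Chain**
>
> 1. Start with no blocks.
> 2. Repeat the following:
>    - (a) Compute $\mu_1,\dots,\mu_J$ from scratch for the current chain. Let $\Gamma_j=I(f\mu_j)-I(f^j)$.
>    - (b) If $\Gamma_j<g_j$ for all $1\le j\le J$, stop.
>    - (c) Take the least $j$ with $\Gamma_j\ge g_j$. Apply Lemma 3.3 to the refinement $\nu_{j+1}\cdots\nu_J\mu_j$ of $f^j$, whose gain is $\Gamma_j$.
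>    - (d) Append the result to $\nu_j$ as a new block. Delete all blocks of levels greater than $j$.

As long as a block exists, the partition it refines is unchanged. So its gain and costs are also unchanged.

**Claim 4.1.** *We have $Q(\mu_j)\le2\lambda_j^2$ and $L(\mu_j)\le8\lambda_j\kappa^{-j}$.*

**Proof:** Let $e=uv$ and $\ell=\ell^\tau_j(e)$. For each $z$, the probabilities $\mu^\tau_{j,u}(z)$ and $\mu^\tau_{j,v}(z)$ are within a factor $\exp(2\lambda_j\ell)$ of each other. The larger of the two sums to at most $2$ over all $z$. Hence the two distributions have $H^2\le2\lambda_j^2\ell^2$ and $\ell_1$-distance at most $4\lambda_j\ell$. On $x$-edges use $\ell=x_e$ and $\hat c\cdot x=1$. On $y$-edges use (4.3). ∎

**Lemma 4.2.** *Build-Chain runs in expected time polynomial in $N$ and the input size. When it stops, $\Gamma(\nu_j)<g_{j-1}$ for all $1\le j\le J$.*

**Proof:** An iteration adds at most $4N^3$ labels to $f$. So during the first $\gamma^{2J}$ iterations, every partition considered has at most $5N^3\gamma^{2J}$ labels. By (4.1) its information is less than $g_0$. In particular, $\Gamma(\nu_1)<g_0$. For $j>1$, additivity gives $\Gamma(\nu_j)\le\Gamma_{j-1}$.

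Consequently $\Gamma(\nu_j)<g_{j-1}$ holds for the level $j$ chosen in step (c), and it holds for all levels if the algorithm stops.

Every block of level $j$ has gain at least $g_j/4=g_{j-1}/(8\gamma)$. Hence the chosen level has fewer than $8\gamma$ blocks before the update. The vector of block counts therefore stays in $\{0,\dots,8\gamma\}^J$, and it increases lexicographically with each update. So the algorithm stops within $(8\gamma+1)^J\le\gamma^{2J}=O(\log^2N)$ iterations. Each use of Lemma 3.3 takes at most $4g_0/g_J=4(2\gamma)^J=O(\log^2 N)$ trials in expectation. ∎

**Lemma 4.3.** *The final chain satisfies*

$$\sum_{j=1}^J\sum_e\hat c_e\Delta_e(\nu_j)\le10\lambda_0\qquad\text{and}\qquad M(f^j)\le(b/2)^j\ \text{ for all }j.$$

**Proof:** Put $A_j=\lambda_j^2/g_j$ and $A'_j=\lambda_j/(\kappa^jg_j)$. Both sequences decrease, since $\gamma A_{j+1}=2A_j$ and $\kappa A'_{j+1}=2A'_j$. We show by induction over the iterations that every block $\beta$ of level $j$ satisfies

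$$Q(\beta)\le\gamma A_j\,\Gamma(\beta),\qquad L(\beta)\le\kappa A'_j\,\Gamma(\beta). \tag{4.4}$$

Let $\nu=\nu_{j+1}\cdots\nu_J\mu_j$ be the refinement in step (c). Its blocks have total gain at most $\Gamma_j$, and $g_j\le\Gamma_j$. By Lemma 3.1, Claim 4.1 and the induction hypothesis,

$$Q(\nu)\le2A_j\Gamma_j+2\lambda_j^2\le4A_j\Gamma_j,\qquad L(\nu)\le2A'_j\Gamma_j+8\lambda_j\kappa^{-j}\le10A'_j\Gamma_j .$$

Since $192s\cdot4=\gamma$ and $48\cdot10=\kappa$, Lemma 3.3 gives (4.4) for the new block.

At the end, $\Gamma(\nu_j)<2\gamma g_j$. Summing (4.4) over the blocks of level $j$ gives $Q(\nu_j)\le2\lambda_{j-1}^2$ and $L(\nu_j)\le2\lambda_{j-1}$. By Lemma 3.1, $\sum_e\hat c_e\Delta_e(\nu_j)\le5\lambda_{j-1}$. These bounds sum to at most $10\lambda_0$.

By Lemma 3.3, a block $\beta$ of level $j$ multiplies the multiplicity by at most $\exp(12\Gamma(\beta)/(sg_j))$. The whole level therefore multiplies it by at most $\exp(24\gamma/s)=b/2$. ∎

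### 4.2 A Structural Lemma

From now on, all objects refer to the last iteration. For a label $\alpha$ of $f^j$ and a label $\tau$ of $f$, define

$$\pi_\alpha(v)=\min\{R\ge0:\ q_\alpha(B_{x+y_\alpha}(v,R))>\theta_j\},$$

$$\pi^\tau(v)=\max_{1\le j\le J}\pi_{\tau_j}(v),\qquad h^\tau(v)=d^\tau_1(v,Z_\tau).$$

We set $h^\tau=1$ if $Z_\tau=\emptyset$. Both $\pi^\tau$ and $h^\tau$ change by at most $\ell^\tau_1(e)$ across an edge $e$.

The next lemma says that a constant fraction of the weight is either far from the centers or settled at all levels at once.

**Lemma 4.4.** *Draw $v$ from $w$, and then $\tau$ with probability $f_\tau(v)$. Then*

$$\Pr[\,h^\tau(v)\le3\delta\ \text{ and }\ \pi^\tau(v)>\rho/2\,]\le0.55 .$$

**Proof:** Also draw a child $z_j$ from $\mu^\tau_{j,v}$, for each $j$. We first show that if $v$ is near the centers, it is usually near $z_j$.

For $Z_\tau\ne\emptyset$, let $\bar d_j=\mathbb E[d^\tau_j(v,z_j)\mid v,\tau]$. By (3.1), $\mu^\tau_{j,v}$ minimizes

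$$\lambda_j\,\mathbb E_{z\sim p}\,d^\tau_j(v,z)+\mathrm{KL}(p\|p^\tau_j)$$

over all distributions $p$. At level $1$, compare it with the point mass on the center nearest to $v$. At level $j+1$, compare it with $\mu^\tau_{j,v}$ and use $d^\tau_{j+1}\le d^\tau_j$. This gives

$$\bar d_1\le h^\tau(v)+\frac{\ln|Z_\tau|}{\lambda_1}\le h^\tau(v)+\delta,\qquad \bar d_{j+1}\le\bar d_j+\frac{\mathrm{KL}(\mu^\tau_{j,v}\|p^\tau_{j+1})}{\lambda_{j+1}} .$$

Let $\Phi$ be the sum of the last fraction over $1\le j<J$, with $\Phi=0$ if $Z_\tau=\emptyset$. The $j$-th numerator has expectation $\Gamma(\mu_j)\le\Gamma_j<g_j=\delta2^{-j}\lambda_{j+1}$. Hence $\mathbb E\Phi\le\delta$ and $\Pr[\Phi>100\delta]\le0.01$.

Let $\mathcal G$ be the event that $h^\tau(v)\le3\delta$ and $\Phi\le100\delta$. For $(v,\tau)\in\mathcal G$ and every $j$ we have $\bar d_j\le104\delta$. By Markov's inequality,

$$\Pr[\,d^\tau_j(v,z_j)\le\rho/4\mid v,\tau\,]\ge0.99. \tag{4.5}$$

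Now fix $j$ and write $\alpha=\tau_j$. Let $\mathcal A_j$ be the event that $z_j$ is a center and that the ball $C=B_{x+y_\alpha}(z_j,\rho/4)$ satisfies $v\in C$ and $q_\alpha(C)\le\theta_j$.

Suppose that $\pi_\alpha(v)>\rho/2$ and $d^\tau_j(v,z_j)\le\rho/4$. Since $x+y_\alpha\le\ell^\tau_j$, we get $v\in C\subseteq B_{x+y_\alpha}(v,\rho/2)$, so $\mathcal A_j$ holds. By (4.5),

$$\Pr[\,\mathcal G\text{ and }\pi_{\tau_j}(v)>\rho/2\,]\le\Pr[\mathcal A_j]/0.99 .$$

Let $P$ be the law of $(\alpha,v,z_j)$. Let $P'$ be the law obtained by redrawing $v$ from $q_\alpha$, independently of $z_j$. Then $P'(\mathcal A_j)\le\theta_j$. By the chain rule, $\mathrm{KL}(P\|P')=I(v;z_j\mid\alpha)=\Gamma_j<g_j$.

For $j<J$, apply (3.1) with $F=\lambda_j\mathbf 1_{\mathcal A_j}$ to get $P(\mathcal A_j)\le(g_j+\ln2)/\lambda_j$. These bounds sum to at most $2/\gamma$. For $j=J$, Pinsker's inequality gives $P(\mathcal A_J)\le\frac12+\sqrt{g_J/2}$. The probability in the lemma is therefore at most

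$$0.01+\frac{1}{0.99}\Big(\frac12+\sqrt{g_J/2}+\frac2\gamma\Big)\le0.55 .\qquad∎$$

## 5 Rounding and Approximation Guarantees

### 5.1 The First Stage

Draw independent exponential variables $\zeta_\tau$ of mean $1$. Give each vertex $v$ the label $\tau(v)$ that minimizes $\zeta_\tau/f_\tau(v)$. Then $\Pr[\tau(v)=\tau]=f_\tau(v)$. Define

$$\varphi^\tau(v)=\max_{1\le j\le J}\ \ln\frac1{b^jf^j_{\tau_j}(v)} .$$

Draw independent uniform thresholds $t_1\in[5,6]$, $t_2\in[2\delta,3\delta]$ and $t_3\in[\rho/2,\rho]$. A vertex $v$ with label $\tau$ has one of three types:

- It is *light* if $\varphi^\tau(v)\le t_1$ and $h^\tau(v)>t_2$.
- It is *kept* if $\varphi^\tau(v)\le t_1$, $h^\tau(v)\le t_2$ and $\pi^\tau(v)\le t_3$.
- It is *deferred* otherwise.

Let $D$ be the set of deferred vertices. The first stage buys the set $F_0$ of edges whose ends differ in label or in type. Every light or kept vertex $v$ with label $\tau$ satisfies

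$$f^j_{\tau_j}(v)\ge\exp(-6)\,b^{-j}\qquad(1\le j\le J). \tag{5.1}$$

**Lemma 5.1.** *With probability at least $1/5$, the $x$-volume of $G[D]$ is at most $0.8X$ and $c(F_0)=O(\log N)\,X/\omega$.*

**Proof:** For $v$ drawn from $w$, Lemma 4.3 gives

$$\Pr[\varphi^{\tau(v)}(v)>5]\le\sum_{j\ge1}\exp(-5)\,b^{-j}M(f^j)\le\exp(-5)<0.01 .$$

With Lemma 4.4, this yields $\mathbb E\,w(D)\le0.56$. So $w(D)>0.8$ has probability at most $0.7$. The $x$-volume of $G[D]$ is at most $Xw(D)$.

An edge $e=uv$ can enter $F_0$ in three ways.

*Different labels.* Let $\bar f_\tau=\max\{f_\tau(u),f_\tau(v)\}$. Both ends receive $\tau$ if $\zeta_\tau/f_\tau(e)<\zeta_{\tau'}/\bar f_{\tau'}$ for all $\tau'\ne\tau$. This has probability at least $f_\tau(e)/\sum_{\tau'}\bar f_{\tau'}$. So the labels differ with probability at most $\sum_\tau|f_\tau(u)-f_\tau(v)|$. By Lemma 3.1 this is at most $\sum_j\Delta_e(\nu_j)$.

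*The same label, separated by $t_2$ or $t_3$.* Both ends receive $\tau$ with probability at most $f_\tau(e)$. Given this, these thresholds separate them with probability at most $(1/\delta+2/\rho)\,\ell^\tau_1(e)$. By (2.1) and (4.3), the expected $\hat c$-cost of all such edges is $O(1)$.

*The same label, separated by $t_1$.* For a label $\alpha$ of $f^j$, let $p_\alpha$ and $p'_\alpha$ be the probabilities with which $\nu_j$ selects $\alpha$ from its parent at $u$ and at $v$. Given the common label $\tau$, the separation probability is at most

$$\min\{1,|\varphi^\tau(u)-\varphi^\tau(v)|\}\le\sum_j\min\{1,|\ln(p_{\tau_j}/p'_{\tau_j})|\}.$$

If $\alpha$ has parent $\alpha^-$ in $f^{j-1}$, then

$$\sum_{\tau:\tau_j=\alpha}f_\tau(e)\le f^j_\alpha(e)\le f^{j-1}_{\alpha^-}(e)\max\{p_\alpha,p'_\alpha\}.$$

Also $\max\{p,p'\}\min\{1,|\ln(p/p')|\}\le2|p-p'|$ for all $p,p'>0$. So this case has probability at most $2\sum_j\Delta_e(\nu_j)$.

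By Lemma 4.3, $\mathbb E\,\hat c(F_0)\le30\lambda_0+O(1)$. Ten times this bound is exceeded with probability at most $0.1$. The lemma now follows from (2.1). ∎

We repeat the experiment until both conclusions hold, and fix the outcome.

### 5.2 The Recourse Stage

The next lemma uses only (4.2), (5.1) and the definitions of the types. It therefore holds for all scenarios at once, with no union bound. Let $Y_k$ be the $y^k$-volume of $G[V\setminus D]$.

**Lemma 5.2.** *For every $k$, we can find a set $F_k$ such that $F_0\cup F_k$ separates all pairs of $S_k$ not contained in $D$, and*

$$c(F_k)=O(\log N)\Big(\omega\,c\cdot y^k+Y_k+\frac X{\omega N}\Big).$$

**Proof:** Pairs whose ends differ in label or type are separated by $F_0$. We treat the kept vertices and the light vertices of each label separately.

*Kept vertices.* Let $W_j$ be the set of kept vertices $v$ that lie in $U_{\alpha,k}$, where $\alpha=\tau(v)_j$. A kept vertex has $\pi_\alpha(v)\le\rho$. So it is $(x+y_\alpha)$-settled in $\alpha$, and hence lies outside $U_\alpha$. By (4.2) and (5.1),

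$$w(W_j)\le\exp(6)\,(b\kappa)^j\,\hat c\cdot y^k .$$

The edges touching $W_j$ therefore have $x$-volume at most

$$2Xw(W_j)=O\big((b\kappa)^j\big)\,\omega\,c\cdot y^k. \tag{5.2}$$

Let $K_\tau$ be the set of kept vertices with label $\tau$. For $1\le j\le J$, choose a maximal subset $C_j$ of $K_\tau\setminus W_j$ at pairwise $d_{x+y^k}$-distance greater than $2\rho$. The balls of radius $\rho$ around its members are disjoint, and each has $q_{\tau_j}$-measure greater than $\theta_j$. Thus $|C_J|\le1$, and $|C_j|\le\exp(\lambda_j)$ for $j<J$. Let $C_0$ be the set of terminals of scenario $k$ in $K_\tau$. Then $|C_0|\le2r\le\exp(\lambda_0)$.

For $j=J,J-1,\dots,0$, apply Lemma 2.1 to the part of $K_\tau$ that is not yet in a piece. Use $\ell=x+y^k$, $Z=C_j$ and $R=2\rho$, and skip the round if $C_j$ is empty. Add the edges leaving the pieces to $F_k$. Every terminal in $K_\tau$ ends up in a piece, and pieces have diameter at most $8\rho<1$. So all pairs in $K_\tau$ are separated.

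After round $j\ge1$, the remaining vertices lie in $W_j$. Hence every edge charged in a round $j<J$ touches $W_{j+1}$. By the last sentence of Lemma 2.1, every edge charged in round $J$ touches $W_J$. Summing over all labels and using (5.2), the cost is

$$O(1)\sum_{j=0}^J\lambda_j\Big((b\kappa)^{j+1}\omega\,c\cdot y^k+Y_k\Big)=O(\lambda_0)\,(\omega\,c\cdot y^k+Y_k),$$

because $b\kappa\le\gamma/2$.

*Light vertices.* Apply Lemma 2.1 to the light vertices with label $\tau$. Use $\ell=\ell^\tau_1+y^k$ and $R=\delta/2$, and let $Z$ be the terminals of scenario $k$ among these vertices, if there are any. Add the edges leaving the pieces to $F_k$. Since $\ell\ge x+y^k$ and the pieces have diameter at most $2\delta$, this separates the pairs.

A light terminal $t$ has $h^\tau(t)>2\delta$, so it is not heavy for $\tau$. Every charged edge has an end in $B_{\ell^\tau_1}(t,\delta)$ for some such $t$. By (5.1), it also has $f_\tau(e)\ge\exp(-6)\,b^{-J}$. So, over all labels, the sum of $\hat c_e\ell^\tau_1(e)$ over the charged edges is at most

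$$2r\exp(6)\,b^JN^{-3}=O(1/N),$$

since $r\le N$ and $b^J\le\lambda_0=O(\log N)$. By (2.1) and Lemma 2.1, the cost is $O(\log N)\,(X/(\omega N)+Y_k)$. ∎

### 5.3 Robust Multi-Cut

**Theorem 5.3.** *Let $x,y^1,\dots,y^m\ge0$ satisfy the path constraints of the LP, and let $N\ge\max\{2,r\}$ be an integer. In expected time polynomial in $N$ and the input size, we can find a feasible solution with*

$$c(E_0)=O(\log N)\,c\cdot x,\qquad c(E_k)=O(\log N)\Big(c\cdot y^k+\frac{c\cdot x}N\Big)\quad\text{for all }k.$$

**Proof:** Let $G_0$ be the graph in normal form. Phase $t=0,1,\dots$ works on $G_t$ and the pairs contained in it, with $\omega_t=0.9^t$. Its deferred vertices induce $G_{t+1}$. The restricted fractional solution remains feasible and in normal form. The earlier phases have bought every edge leaving $G_t$, so a pair separated in $G_t$ is separated in $G_0$.

Let $X_t$ be the $x$-volume of $G_t$. By Lemma 5.1, $X_{t+1}\le0.8X_t$. So the vertex set shrinks strictly until $X_t=0$. At that point, finish each scenario in the recourse stage by ordinary rounding of $x+y^k$, at cost $O(\log N)\,c\cdot y^k$.

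Now add the bounds of Lemmas 5.1 and 5.2 over the phases. We have $\sum_tX_t/\omega_t\le9\,c\cdot x$ and $\sum_t\omega_t\le10$. The terms $Y_k$ of different phases count disjoint edge sets, so they sum to at most $c\cdot y^k$. ∎

**Theorem 5.4.** *In the model of Section 1.3, a randomized algorithm running in expected polynomial time finds a robust multi-cut of cost $O(\log(2r\min\{m,\sigma,n\}))\cdot\mathrm{LP}_{\rm opt}$.*

**Proof:** Solve the LP. Put $m'=\min\{m,n^2\}$ and $N=\max\{2,r,\lceil\min\{\sigma,m'\}\rceil\}$. It suffices to prove the ratio $O(\log N)$.

Call scenario $k$ *expensive* if $\sigma_k>m'$, and suppose first that such scenarios exist. Then $N\ge m'$. Let $\bar y_e$ be the maximum of $y^k_e$ over the expensive $k$. Each of them has $c\cdot y^k\le\mathrm{LP}_{\rm opt}/m'$. Summing over scenarios or over edges, whichever are fewer, gives $c\cdot\bar y\le\mathrm{LP}_{\rm opt}$. Separate all their pairs in the first stage by ordinary rounding of $x+\bar y$. They have at most $\min\{2rm,n\}\le2N^2$ terminals, so this costs $O(\log N)\,\mathrm{LP}_{\rm opt}$. These scenarios then need no recourse.

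Apply Theorem 5.3 to the remaining scenarios. Each has $\sigma_k\le N$. So the additional cost, if scenario $k$ occurs, is

$$O(\log N)\Big(c\cdot x+\sigma_k\,c\cdot y^k+\frac{\sigma_k}N\,c\cdot x\Big)=O(\log N)\,\mathrm{LP}_{\rm opt}.\qquad∎$$

### 5.4 Stochastic Multi-Cut

In the stochastic version, scenario $k$ occurs with a given probability $p_k$, and we minimize $c(E_0)+\sum_kp_k\sigma_kc(E_k)$. The LP has the same path constraints, with objective $c\cdot x+\sum_kp_k\sigma_k\,c\cdot y^k$.

**Theorem 5.5.** *In the same model, stochastic multi-cut has a randomized $O(\log(2r\min\{m,\sigma\}))$-approximation running in expected polynomial time.*

**Proof:** Theorem 5.3 gives ratio $O(\log N)$ whenever $\sum_kp_k\sigma_k\le N$. If $\sigma\le m$, take $N=\max\{2,r,\lceil\sigma\rceil\}$.

Otherwise take $N=\max\{2,r,m\}$. Separate the scenarios with $p_k\sigma_k>1$ in the first stage, by ordinary rounding of $x$ plus the sum of their $y^k$. These lengths have volume at most the LP value, and there are at most $2rm$ terminals. The remaining scenarios have $\sum_kp_k\sigma_k\le m\le N$. ∎

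### 5.5 Integrality Gap

The expander example of [10] shows that no rounding of the robust LP has a better dependence on $r$, $m$ and $\sigma$.

**Claim 5.6.** *For all $r,m,\sigma\ge1$, some instance with parameters at most these has integrality gap $\Omega(\log(r\min\{m,\sigma\}))$.*

**Proof:** Let $K=\max\{r,\min\{m,\sigma\}\}$, which we may assume is large. Take a bounded-degree expander with unit costs on $n=\Theta(\sqrt K)$ vertices, where $n^2\le K$. Choose $R=\Theta(\log n)$ so that at most $n/2$ vertices lie within $R$ hops of any vertex.

Consider all pairs that are more than $R$ hops apart. Setting $x_e=1/R$ separates them fractionally at cost $O(n/\log n)$. An integral multi-cut leaves components of size at most $n/2$, so it costs $\Omega(n)$.

If $K=r$, put all these pairs into one scenario with inflation $1$. Otherwise make each pair a scenario with inflation $K\ge n$. In the latter case a solution either buys a multi-cut in the first stage or pays at least $n$ in some scenario. In both cases the gap is $\Omega(\log K)$. ∎

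## 6 Conclusion and Open Problems

We have shown that the worst-case integrality gap of the robust multi-cut LP is $\Theta(\log(2r\min\{m,\sigma\}))$, and that this ratio can be attained algorithmically. Since ordinary multi-cut is the case $m=1$, a ratio of smaller order throughout the parameter range would also improve on the $O(\log r)$ bound of [10].

Our constant is far too large for practical use, and a simpler deterministic rounding would be valuable. It would also be interesting to know whether the method extends to more than two stages, or to scenarios that are given implicitly.
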